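\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\defeq}{\mathrel{:=}}
\newcommand{\etal}{{\it et al.}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}

\title{A Short Proof of Global Stability for the\\ 802.11 Mean Field ODE under Mild Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoupling assumption for the 802.11 MAC protocol is asymptotically valid in stationary regime when the associated mean field ordinary differential equation is globally stable. Cho, Le Boudec and Jiang proved this stability for a homogeneous network with finitely many backoff stages whose scaled attempt rates all lie in $(0,1]$. We give a short, self-contained proof of their theorem. A single differentiation shows that the identity plus the vector field is a strict $\ell^1$ contraction of the probability simplex. Existence, uniqueness and global stability of the equilibrium follow together, with an explicit exponential rate. A small modification of the argument gives global exponential stability of the same model whenever the rates are positive and any two differ by less than one.
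\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} usual way to predict the throughput of an 802.11 wireless LAN, due to Bianchi \cite{refBianchi}, is to suppose that the nodes back off independently and see a constant collision probability. This {\it decoupling assumption} reduces the analysis to a {\it fixed point equation} (FPE) \cite{refKumar}. Its justification comes from mean field theory. Suppose that each of $N$ nodes attempts transmission with probability $q_k/N$ when in backoff stage $k\in\{0,\dots,K\}$. As $N\to\infty$, the fractions of nodes in the stages follow an {\it ordinary differential equation} (ODE) whose equilibria correspond to the solutions of the FPE \cite{refBMP,refSharma,refBLB}. Bena\"im and Le Boudec \cite{refBLB} showed that decoupling carries over to the stationary regime if all trajectories converge to one equilibrium, and that uniqueness of the equilibrium is not enough.

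Sharma \etal\ \cite[Lemma 3]{refSharma} treated the stability of this ODE for $K=1$ with a Lyapunov function. Bordenave \etal\ \cite[Theorem 5.4]{refBMP} proved it for $K=\infty$ when $q_k=q_0/2^k$ and $q_0<\ln 2$. Duffy \cite{refDuffy} surveys these developments. For arbitrary finite $K$, Cho, Le Boudec and Jiang \cite[Theorem 1]{refCLJ} established global stability under the condition that they call {\it mild intensity}:
\begin{equation}
0<q_k\leq 1,\quad \forall k\in\{0,\dots,K\}. \tag{MINT}\label{eq:mint}
\end{equation}
(Positivity is part of their model, whose FPE divides by $q_k$.)

Theirs is the only proof of this theorem that we know of. It begins with a separate lemma on the uniqueness of the solution to the FPE. It then builds an auxiliary ODE driven by the future infimum of the average attempt rate, shows with Gershgorin's theorem that this asymptotically linear ODE converges, and proves that its solution bounds the true one from below. A subsequence argument identifies the lower limit of the attempt rate. Similar arguments are then needed for the upper limit and for the individual stages. This leads us to the following question.

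\smallskip
\noindent{\slshape ``Can global stability under \eqref{eq:mint} be read directly from the vector field?''}
\smallskip

We show that it can. Write the ODE as $\dot{\bphi}=T(\bphi)-\bphi$. Under \eqref{eq:mint}, the columns of the Jacobian of $T$ are {\it probability vectors with a common part}; see \eqref{eq:key}. Hence $T$ is a contraction, and the theorem follows from Banach's fixed point theorem and Gr\"onwall's inequality. None of the steps listed above is needed, and no result of \cite{refCLJ} is used. The proof also gives the exponential rate $q_{\min}\e^{-q_{\max}}$, where $q_{\min}$ and $q_{\max}$ are the smallest and largest $q_k$. With a few more lines, \eqref{eq:mint} can be relaxed to positive rates with $q_{\max}-q_{\min}<1$.

The general tools are classical. Passing from the vector field to $T$ is the uniformization of Markov chains \cite{refJensen}. Subtracting a common part from the columns of a stochastic matrix is Doeblin's argument; see \cite[Theorem 2.1]{refCM}. The study of nonlinear flows through such properties of their Jacobians is familiar from compartmental systems \cite{refMaeda} and from work on ergodicity coefficients \cite{refGQ,refDSBV}. Moreover, \eqref{eq:mint} enters our proof through the fact that $x\e^{-x}$ increases on $[0,1]$, as it does in \cite{refCLJ}. What we add is the identity \eqref{eq:key}, which makes these tools apply to the backoff ODE.

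Section \ref{sec:model} recalls the model. Section \ref{sec:stability} contains the proof and the statement of the extension, which is proved in the Appendix. Section \ref{sec:conclusion} describes the limits of the method.

\section{Mean Field Model Revisited}\label{sec:model}

\subsection{The ODE}

We use the {\bf homogeneous} model of \cite{refCLJ}, in which all nodes share a finite $K\geq 1$ and scaled attempt rates $q_0,\dots,q_K>0$. A success sends a node to stage $0$, and a collision sends it from stage $k$ to stage $k+1$ modulo $K+1$. Let $\phi_k$ be the fraction of nodes in stage $k$, so that the state space is
$$\textstyle \cP\defeq\big\{\bphi\in\mathbb{R}^{K+1}:\ \phi_k\geq0\ \ \forall k,\ \ \sum_{k=0}^K\phi_k=1\big\}.$$
The average attempt rate and the collision probability are the following functions of $\bphi$:
\begin{equation}\label{eq:gamma}
\bar q\defeq\sum_{k=0}^K q_k\phi_k,\qquad \gamma\defeq1-\e^{-\bar q}.
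\end{equation}
The mean field ODE is
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot\phi_0&=\bar q(1-\gamma)+\gamma q_K\phi_K-q_0\phi_0,\\
\dot\phi_k&=\gamma q_{k-1}\phi_{k-1}-q_k\phi_k,\qquad 1\leq k\leq K.
\end{aligned}
\end{equation}
The right-hand sides sum to zero, and eliminating $\phi_0$ gives the $K$-dimensional form used in \cite{refCLJ}. {\it Global stability} means that \eqref{eq:ode} has exactly one equilibrium in $\cP$ and that every solution starting in $\cP$ converges to it.

\subsection{Equilibrium Points}\label{sec:eq}

The link with the FPE is not needed for stability, but we recall it to identify the limit. By the equations for $k\geq1$, a point $\bphi\in\cP$ is an equilibrium if and only if
\begin{equation}\label{eq:equil}
\phi_k=\frac{\gamma^k/q_k}{\sum_{j=0}^K\gamma^j/q_j},\quad\forall k,
\end{equation}
with $\gamma$ given by \eqref{eq:gamma}. Substituting \eqref{eq:equil} into \eqref{eq:gamma} shows that the equilibria correspond one-to-one to the solutions, with $\gamma\in[0,1)$, of
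\begin{equation}
\bar q=\frac{\sum_{k=0}^K\gamma^k}{\sum_{k=0}^K\gamma^k/q_k},\qquad\gamma=1-\e^{-\bar q}. \tag{FPE}\label{eq:fpe}
\end{equation}

\section{Global Stability by Contraction}\label{sec:stability}

\subsection{Main Results}

Write $\|\bv\|\defeq\sum_k|v_k|$. Let $\bdel_0,\dots,\bdel_K$ be the standard basis vectors, and put $\bdel_{K+1}\defeq\bdel_0$. Then \eqref{eq:ode} reads $\dot{\bphi}=T(\bphi)-\bphi$, where $T$ is the smooth map on $\mathbb{R}^{K+1}$ given by
\begin{equation}\label{eq:T}
T(\bphi)\defeq\sum_{k=0}^K\phi_k\big[(1-q_k)\bdel_k+q_k\gamma\bdel_{k+1}+q_k(1-\gamma)\bdel_0\big].
\end{equation}
The three terms stand for waiting, colliding and succeeding. Put $\lambda\defeq q_{\min}\e^{-q_{\max}}\in(0,1)$.

\smallskip
\begin{lem}[Mild Intensity Implies Contraction]\label{lem:contraction}
Under \eqref{eq:mint}, $T$ maps $\cP$ into $\cP$, and
$$\|T(\bx)-T(\by)\|\leq(1-\lambda)\|\bx-\by\|,\quad\forall\bx,\by\in\cP.$$
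\end{lem}
\begin{IEEEproof}
Let $\bphi\in\cP$. Each bracket in \eqref{eq:T} lies in $\cP$, hence so does $T(\bphi)$. Since $\partial\gamma/\partial\phi_j=q_j(1-\gamma)$, differentiating \eqref{eq:T} with respect to $\phi_j$ gives
\begin{equation}\label{eq:key}
\partial_jT=(1-q_j)\bdel_j+q_j\gamma\bdel_{j+1}+q_j(1-\gamma)\bw,
\end{equation}
where
\begin{equation}\label{eq:w}
\bw\defeq(1-\bar q)\bdel_0+\sum_{k=0}^Kq_k\phi_k\bdel_{k+1}
\end{equation}
does not depend on $j$. From $\bar q\leq q_{\max}\leq1$ we get $\bw\in\cP$ and $q_j(1-\gamma)\geq\lambda$. So the entries of $\partial_jT-\lambda\bw$ are nonnegative and sum to $1-\lambda$. The entries of $\bv\defeq\bx-\by$ sum to zero, and therefore
$$\Big\|\sum_jv_j\partial_jT\Big\|=\Big\|\sum_jv_j(\partial_jT-\lambda\bw)\Big\|\leq(1-\lambda)\|\bv\|.$$
This bounds the derivative of $T$ in the direction $\bv$ at every point of $\cP$. Integrating along the segment from $\by$ to $\bx$ proves the lemma.
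\end{IEEEproof}

\smallskip
\begin{theorem}[Stability under Mild Intensity]\label{th:main}
Under \eqref{eq:mint}, the ODE \eqref{eq:ode} has exactly one equilibrium $\bphi^*$ in $\cP$. Solutions starting in $\cP$ exist and stay in $\cP$ for all $t\geq0$, and any two of them satisfy
\begin{equation}\label{eq:rate}
\|\bphi(t)-\bpsi(t)\|\leq\e^{-\lambda t}\|\bphi(0)-\bpsi(0)\|.
\end{equation}
In particular, \eqref{eq:ode} is globally stable.
\end{theorem}
\begin{IEEEproof}
The equilibria are the fixed points of $T$. By Lemma \ref{lem:contraction} and Banach's fixed point theorem, there is exactly one in $\cP$.

The ODE with initial value $\bx\in\cP$ is equivalent to
\begin{equation}\label{eq:integral}
\bphi(t)=\e^{-t}\bx+\int_0^t\e^{s-t}\,T(\bphi(s))\,\ud s.
\end{equation}
The weights on the right have total mass one. By Lemma \ref{lem:contraction}, the right-hand side thus maps the complete space of continuous paths $[0,\infty)\to\cP$, with the supremum distance, into itself and is a contraction. Its fixed point is a solution that stays in $\cP$, and there is no other solution because $T$ is smooth.

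For two solutions, put $u(t)\defeq\e^t\|\bphi(t)-\bpsi(t)\|$. By \eqref{eq:integral} and Lemma \ref{lem:contraction},
$$u(t)\leq u(0)+(1-\lambda)\int_0^tu(s)\,\ud s.$$
Gr\"onwall's inequality gives $u(t)\leq u(0)\e^{(1-\lambda)t}$, which is \eqref{eq:rate}. Taking $\bpsi\equiv\bphi^*$ gives global stability.
\end{IEEEproof}

\smallskip
\begin{remark}
Theorem \ref{th:main} contains \cite[Theorem 1]{refCLJ} in full, including the boundary case $q_{\max}=1$. The estimate \eqref{eq:rate} also gives stability in the sense of Lyapunov. Since $\bar q$ and $\gamma$ are $1$-Lipschitz on $\cP$, they converge at rate $\lambda$ as well. By Section \ref{sec:eq}, their limits form the only solution of \eqref{eq:fpe}. Thus \cite[Lemma 2]{refCLJ}, an ingredient of the original proof, is here a consequence.
\end{remark}

\smallskip
\begin{remark}
Compare \eqref{eq:key} with the bracket in \eqref{eq:T}. A perturbation of the population moves {\it exactly like a single node}, except that after a success it restarts from $\bw$ instead of from stage $0$. The whole interaction between nodes is absorbed in this change of restart law, and each restart erases the past. It matters that Doeblin's argument is applied to the Jacobian: a uniform overlap of the transition laws alone does not make a nonlinear chain uniformly ergodic \cite[Example 2.1]{refButkovsky}.
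\end{remark}

\subsection{Beyond Mild Intensity}

If $q_{\max}>1$, the entry $w_0$ may be negative. However, the proof of Lemma \ref{lem:contraction} allows us to subtract {\it any} common vector from the columns, whatever its signs. It is then enough to control the spread of the rates.

\smallskip
\begin{theorem}[Stability under Small Spread]\label{th:spread}
Suppose that $q_{\max}>1$ and $q_{\max}-q_{\min}<1$. Then the conclusions of Theorem \ref{th:main} hold with $\lambda$ replaced by
$$q_{\max}\,\e^{-q_{\max}}\,(1-q_{\max}+q_{\min}).$$
\end{theorem}

The proof is in the Appendix. Together, the two theorems cover all positive rates with $q_{\max}-q_{\min}<1$.

\section{Concluding Remarks}\label{sec:conclusion}

Under \eqref{eq:mint}, the uniqueness of Bianchi's fixed point and the global stability of the homogeneous ODE have a single cause: the linearized dynamics is itself a backoff process with a common restart law.

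Some condition on the rates is necessary, as the bistable example in \cite[Section V-A]{refCLJ} shows, but we do not claim that the bound on the spread in Theorem \ref{th:spread} is optimal. Nor do we settle the two problems raised in \cite{refCLJ}, namely whether nonincreasing rates suffice for stability and whether mild intensity suffices when there are several classes of nodes. In the latter case, attempts by one class reduce the flow of another class into its stage $0$. The Jacobian then has negative off-diagonal entries, and the proof of Lemma \ref{lem:contraction} does not carry over.

\appendix[Proof of Theorem \ref{th:spread}]

Write $a\defeq q_{\min}$, $b\defeq q_{\max}>1$ and $\mu\defeq\e^{-b}(1-b+a)\in(0,1)$. Define
$$T_b(\bphi)\defeq\bphi+\frac1b\big(T(\bphi)-\bphi\big).$$
This is \eqref{eq:T} with $q_k/b$ in place of $q_k$ inside the brackets and with $\gamma$ unchanged, so $T_b$ maps $\cP$ into $\cP$. The identity \eqref{eq:key} holds for any rates, and it gives
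$$\partial_jT_b=\Big(1-\frac{q_j}{b}\Big)\bdel_j+\frac{q_j\gamma}{b}\bdel_{j+1}+\frac{1-\gamma}{b}\,q_j\bw.$$

Let $\bphi\in\cP$. By \eqref{eq:w}, the entries of $\bw$ sum to one, and $\bw+(b-1)\bdel_0\geq0$ entrywise because $\bar q\leq b$. Put
$$\bz\defeq a\bw-(b-a)(b-1)\bdel_0.$$
The entries of $\bz$ sum to $b(1-b+a)$, and for every $j$,
\begin{align*}
q_j\bw-\bz&=(q_j-a)\bw+(b-a)(b-1)\bdel_0\\
&\geq(q_j-a)\big(\bw+(b-1)\bdel_0\big)\geq0.
\end{align*}
Hence the entries of $\partial_jT_b-(1-\gamma)\bz/b$ are nonnegative, and their sum is
$$1-(1-\gamma)(1-b+a)\leq1-\mu.$$
The subtracted vector does not depend on $j$. As in the proof of Lemma \ref{lem:contraction}, it follows that $T_b$ is a $(1-\mu)$-contraction of $\cP$.

In the time variable $\tau=bt$, the ODE \eqref{eq:ode} becomes $\ud\bphi/\ud\tau=T_b(\bphi)-\bphi$. The proof of Theorem \ref{th:main} used only that $T$ is smooth and is a contraction of $\cP$ into itself. It therefore applies to $T_b$ and gives the factor $\e^{-\mu\tau}=\e^{-b\mu t}$, as claimed. \hfill$\blacksquare$

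\end{document}
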